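# THE READOUT WIDTH NEEDED FOR NEAR-MINIMUM-KL STEERING OF SPARSE SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cheapest way, in KL divergence, to raise the expected score of the next token is to tilt the baseline exponentially. Recent work shows that activation steering cannot produce this tilt exactly unless the score lies in the range of the readout. We ask how close steering can come. For every linear readout and every nonconstant score, we give an exact formula for the worst-case excess KL over all positive baselines and all gains, with no intervention budget. We then consider scores supported on $k$ of $m\ge4k$ tokens. Exact attainment for all such scores requires width $m-1$, and a generic readout needs width proportional to $m$ even for constant worst-case excess. Nevertheless, for each fixed tolerance $0<\varepsilon\le10^{-3}$, the optimal width is $\Theta(k\log(m/k))$. We prove an upper bound $O(k\varepsilon^{-2}\log(m/k))$ and a lower bound $\Omega(k\varepsilon^{-1}\log(\varepsilon m/k))$. For event scores, tilts up to $\Lambda\ge1$, and logit changes of oscillation at most $10\Lambda$, we also determine the dependence on $\varepsilon$: the width is $\min\{m,k\Lambda^2/\varepsilon,k/\varepsilon^2\}$ up to a factor $O(\log^2m)$. For events, bounded tilts and bounded activations, rescaling the readout makes the constructions work through RMSNorm at any positive budget.

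## 1 INTRODUCTION

Activation steering edits a hidden state so that a language model favors certain outputs (Turner et al., 2023). An edit is selective if it disturbs the next-token distribution no more than the request requires. Anonymous (2026) measures selectivity by *excess KL*: the steered-to-baseline divergence, minus the least divergence of any distribution with the requested score increase. The minimizer is an exponential tilt (Csiszár, 1975). That work characterizes when a normalized linear readout attains the tilt exactly, and finds that its range condition fails for all twelve model–score pairs tested.

The size of the resulting cost is left open. Suppose we want to promote ten digit tokens. A narrow readout cannot move these ten logits and hold all others fixed. It might still hold fixed the logits of almost all the probability mass. Which tokens carry that mass depends on the context, and the readout is chosen before either the context or the ten tokens are known.

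How wide must a readout be to keep the excess below $\varepsilon$ for every score on $k$ tokens, every baseline and every gain?

**Main result and consequences.** For $m\ge4k$ and $0<\varepsilon\le10^{-3}$, the least such width $d^*$ satisfies

$$
c\,\max\Big\{\frac k\varepsilon\log\frac{\varepsilon m}{k},\ \min\Big\{m,\frac k\varepsilon\Big\}\Big\}\ \le\ d^*\ \le\ C\,\frac{k}{\varepsilon^2}\log\frac mk
$$

(Theorem 3). At fixed tolerance, $d^*=\Theta(k\log(m/k))$. The upper bound does not depend on the steering strength or on how unlikely the promoted tokens are. The lower bound already holds for event indicators.

The starting point is an exact formula for the worst-case excess of any readout and score (Theorem 1). It depends only on the sets of tokens where a logit change lying below the score can equal it. The formula implies that almost every readout of width $d$ has worst-case excess at least $\log((m-k)/d)$. For fixed $k$ and $\varepsilon$, a designed readout can therefore be exponentially narrower than a generic one.

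**Bounded logit changes.** For events with tilts up to $\Lambda\ge1$ and logit changes of oscillation at most $10\Lambda$, Theorem 4 gives the width in all parameters, up to logarithmic factors. One fixed direction per event needs width about $\min\{m,k\Lambda^2/\varepsilon\}$. Choosing the direction from the context gives a polynomial saving only when $\Lambda>\varepsilon^{-1/2}$. Beyond that point the required width stops growing.

Our worst cases range over all positive baselines, or equivalently over all output biases. The upper bounds and the lower bound $c\min\{m,k/\varepsilon\}$ also hold for bias-free readouts. Without a bound on logit changes, we do not determine the exponent of $\varepsilon$.

**Relation to prior work.** Work on the softmax bottleneck asks which distributions a low-rank readout can represent (Yang et al., 2018). Basri & Jacobs (2026) study prescribed probabilities for the most likely tokens. Zucchet et al. (2026) find the threshold $2k$ for representing distributions on $k$ tokens, and an upper bound of order $k\log(m/k)$ for a robust version. Steering must also preserve an arbitrary distribution on the other $m-k$ tokens. This requirement separates generic from designed readouts, and it makes the logarithm necessary even at infinite precision. Garg et al. (2026) obtain width nearly quadratic in $k$ for the different task of linearly decoding sparse features.

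Park et al. (2026), Wang et al. (2026) and Entesari et al. (2026) use information geometry to choose interventions in a given model. Sargood et al. (2026) compute a KL floor for tilting a given base law by surrogate rewards. We take the worst case over base laws and optimize the readout.

Our construction combines the expander argument of Buhrman et al. (2002) for one-probe set membership with the moment curve (Gale, 1963). One lower bound adapts the random contraction argument of Karger (1993), in the form for linear codes due to Khanna et al. (2024).

## 2 A WORST-CASE BENCHMARK FOR A READOUT

### 2.1 TARGETS AND EXCESS KL

Tokens are indexed by $[m]$. We write $D$ for KL divergence and $\operatorname{osc}(v)=\max_jv_j-\min_jv_j$. Logarithms are natural, and $c,C$ denote positive absolute constants.

A *task* consists of a strictly positive baseline $p_0$, a nonconstant score $f\in\mathbb R^m$, and a requested mean $s$ with $\mathbb E_{p_0}f<s<\max f$. A distribution $p$ is *feasible* if $\mathbb E_pf\ge s$. There is a unique $\lambda>0$ for which the target $q\propto p_0e^{\lambda f}$ has mean $s$. Expanding $\log(q/p_0)$ gives the identity used by Anonymous (2026):

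$$
D(p\|p_0)-D(q\|p_0)=D(p\|q)+\lambda(\mathbb E_pf-s). \tag{1}
$$

For feasible $p$, this quantity is its *excess*. Given $f$, tasks correspond bijectively to pairs $(q,\lambda)$ with $q$ strictly positive and $\lambda>0$, through $p_0\propto qe^{-\lambda f}$.

A score is *$k$-sparse* if it has at most $k$ nonzero entries. A *$k$-token event* is a score $\mathbf 1_E$ with $|E|=k$.

### 2.2 READOUT SPACE AND REACHABLE DISTRIBUTIONS

Let the logits be $Wz+b$, where $z$ is the input to the readout. Define the *readout space* and its *width* by

$$
V=\operatorname{range}(W)+\mathbb R\mathbf 1,\qquad d=\dim V-1 .
$$

The width is the rank of the centered readout. Every subspace containing $\mathbf 1$ is a readout space. Changing $z$ produces a distribution $p_v\propto p_0e^v$ with $v\in V$. We allow all $v\in V$ for now, and treat normalization and budgets in Section 6.

Let $\mathcal E(q,\lambda)$ be the infimum of the excess over feasible $p_v$, with $\inf\emptyset=\infty$. The *worst-case excess* is

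$$
X(V,f)=\sup_{q,\lambda}\mathcal E(q,\lambda).
$$

Like the range condition $f\in V$, it depends only on the readout and the score. We call $V$ *$\varepsilon$-accurate for $f$* if every task with score $f$ has a feasible $p_v$ with excess at most $\varepsilon$.

## 3 HOW FAR FROM THE BENCHMARK CAN STEERING BE?

A *minorant* of $f$ is a vector $v\in V$ with $v\le f$ coordinatewise. Its *cell* is $\{j:v_j=f_j\}$. Geometrically, these are the cells of the regular subdivision obtained by lifting the rows of $W$ to heights $f$ (De Loera et al., 2010). Define

$$
J(q)=\min\{D(p\|q):\ \mathbb E_pf=\mathbb E_qf,\ \operatorname{supp}p\text{ lies in a cell}\},
$$

with value $\infty$ if there is no such $p$. Also set

$$
\delta(V,f)=\max_\mu\ \min_{\text{cells }S}\ \mu(S^c),
$$

where $\mu$ ranges over all probability vectors. This is the mass that the best cell may have to omit.

**Theorem 1 (Exact worst-case excess).** *For every readout space $V$ and nonconstant score $f$,*

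$$
X(V,f)=\sup_{q>0}J(q).
$$

*If $\mathbb E_qf$ is not one of the values of $f$, then*

$$
\sup_{\lambda>0}\mathcal E(q,\lambda)=\lim_{\lambda\to\infty}\mathcal E(q,\lambda)=J(q).
$$

*With $\delta=\delta(V,f)$,*

$$
\log\frac1{1-\delta}\ \le\ X(V,f)\ \le\ \log\frac1{1-3\delta}, \tag{2}
$$

*where the upper bound assumes $\delta<1/3$.*

The condition on $\mathbb E_qf$ is automatic for events.

Steering along a minorant treats the tokens of its cell exactly as a tilt would, and suppresses the others. In this orientation of KL, suppressing a small set costs roughly its mass, however far its logits fall. Raising a logit too far has no such cap. As the tilt grows, a bounded excess therefore forces the intervention toward a minorant. Appendix A gives the proof.

**Corollary 2 (Quantitative range obstructions).** *Let $V$ have width $d\ge1$, and let $f$ be nonconstant.*

*(a) If $f\notin V$, then $X(V,f)\ge\log\frac{d+2}{d+1}$.*

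*(b) Suppose every nonzero vector of $V$ has at most $d$ zero entries. This holds for almost every $W\in\mathbb R^{m\times d}$ with $d<m$. If $f$ is $k$-sparse and $k<m$, then $X(V,f)\ge\log\frac{m-k}{d}$.*

Part (a) does not depend on the size of the range residual. Part (b) gives more than $4.4$ nats for $m=49{,}152$, $d=576$ and $k=10$. These are the dimensions of the smallest digit experiment of Anonymous (2026). The figure concerns generic matrices of that shape and worst-case baselines; it is not a measurement on a checkpoint.

## 4 THE WIDTH NEEDED FOR SPARSE SCORES

Zero excess for all $k$-sparse scores forces every coordinate vector into $V$, so $d=m-1$. By Corollary 2(b), a generic readout needs $d\ge e^{-\varepsilon}(m-k)$ for excess $\varepsilon$. The optimal readout can be far narrower.

**Theorem 3 (Width law).** *Let $k\ge1$, $m\ge4k$ and $0<\varepsilon\le10^{-3}$.*

*(a) Some readout space of width at most $Ck\varepsilon^{-2}\log(m/k)$ is $\varepsilon$-accurate for every nonconstant $k$-sparse score. For each such score there is a list of at most $C\varepsilon^{-1}\log(m/k)$ directions such that, in every task, a positive multiple of one of them meets the requested mean exactly with excess at most $\varepsilon$.*

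*(b) If $V$ is $\varepsilon$-accurate for every $k$-token event, then*

$$
d\ge\frac{k}{200\,\varepsilon}\log\frac{\varepsilon m}k .
$$

*(c) Suppose only that, from the uniform baseline, every $k$-token event admits a feasible intervention with excess at most $\varepsilon$ at requested probability $1/2$. Then $d\ge c\min\{m,k/\varepsilon\}$.*

Parts (b) and (c) together give $d\ge ck\log(m/k)$: use (b) when $m/k\ge\varepsilon^{-2}$, and (c) otherwise.

### 4.1 A HASHED READOUT

The construction partitions the vocabulary in $O(\varepsilon^{-1}\log(m/k))$ ways, each time into $O(k/\varepsilon)$ buckets. Each bucket receives three coordinates, which carry the functions $1,j,j^2$ on that bucket. A downward parabola can then give one token in the bucket any logit change while suppressing the rest.

Each partition thus supplies one minorant. Expansion guarantees that every token is suppressed by only an $O(\varepsilon)$ fraction of these minorants. For any baseline, one of them suppresses little mass, and (2) applies. Appendix B gives the details.

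### 4.2 WHY THE LOGARITHM IS NECESSARY

By (2), an accurate readout must contain many logit changes that vanish exactly on most tokens. The same is true inside every subset of the vocabulary, since the baseline can concentrate there. We choose the subset that best trades rank against log-cardinality. If the width is too small, random contraction shows that this subset carries too few sparse vectors to serve all its $k$-token events. Appendix C proves both lower bounds.

## 5 STEERING WITH BOUNDED LOGIT CHANGES

The parabolas above lower some logits by much more than the requested tilt. We now limit the logit change and compare context-dependent directions with fixed ones.

Let $d_{\rm ad}$ be the least width of a space $V$ with the following property. For every $k$-token event and every task with $\lambda\le\Lambda$, some $v\in V$ with $\operatorname{osc}(v)\le10\Lambda$ is feasible and has excess at most $\varepsilon$. Define $d_{\rm fix}$ in the same way, but also require $v$ to be a scalar multiple of a vector depending only on the event. The scalar may depend on the task.

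**Theorem 4 (Adaptive and fixed directions).** *For $m\ge4k$, $0<\varepsilon\le10^{-3}$ and $\Lambda\ge1$, put*

$$
A=\min\Big\{m,\frac{k\Lambda^2}\varepsilon,\frac k{\varepsilon^2}\Big\},\qquad A'=\min\Big\{m,\frac{k\Lambda^2}\varepsilon\Big\}.
$$

*Then*

$$
cA\le d_{\rm ad}\le CA\log^2m,\qquad cA'\le d_{\rm fix}\le CA'\log m .
$$

The two terms involving $\varepsilon$ come from two strategies. For weak tilts, one direction approximates the score at every token. For strong tilts, it is cheaper to suppress a small, context-dependent set and leave the remaining logit differences exact. The lower bound shows that no other strategy improves on these by more than logarithmic factors. In the strong regime, it says that the excess decays only as $\sqrt{k/d}$. Appendix D contains the proof.

## 6 EXTENSIONS AND SCOPE

**Normalization and budgets.** In the model of Anonymous (2026), the output is $p_h=\operatorname{softmax}(WN(h))$, where $N(h)=h/\sqrt{\|h\|^2+\varepsilon_N}$ and $\varepsilon_N>0$. Interventions satisfy $\|h-h_0\|\le r$.

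**Proposition 5 (Realization through RMSNorm).** *Let $V=\operatorname{range}(B)+\mathbb R\mathbf 1$, let $\mathcal U\subset V$ be bounded, and let $W_0$ be any readout, possibly with no columns. For all $H,r>0$ there is $\kappa>0$ such that the readout $W=[W_0,\ \kappa B]$ has the following property. Whenever $\|h_0\|\le H$ and $v\in\mathcal U$, some $h$ with $\|h-h_0\|\le r$ satisfies $p_h\propto p_{h_0}e^v$.*

*Proof.* Write $v=By+a\mathbf 1$ with $y$ bounded uniformly over $\mathcal U$. The map $N$ has the continuous inverse $g(z)=\sqrt{\varepsilon_N}\,z/\sqrt{1-\|z\|^2}$ on the open unit ball. Also $\|N(h_0)\|\le\rho$ for some $\rho<1$ depending on $H$ and $\varepsilon_N$. For large $\kappa$, set $h=g(N(h_0)+(0,y/\kappa))$. The logits change by $By$. Uniform continuity of $g$ on the ball of radius $(1+\rho)/2$ gives the budget bound. □

For events with $\lambda\le\Lambda$, our constructions use finitely many directions with bounded strengths (Lemma 8 and Appendix D.1). The proposition therefore applies, and $H$ and $r$ affect only the scale of the weights. If the new coordinates vanish at baseline, appending them to an existing model leaves its unsteered predictions unchanged. In the other direction, Theorem 3(c) applies to this bias-free model at $h_0=0$.

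**Earlier layers.** A deterministic intervention anywhere before a fixed readout changes the logits by an element of $V$. All our lower bounds therefore cover earlier-layer steering, at any budget.

**What is not settled.** For unrestricted logit changes, the bounds of Theorem 3 differ by a factor of order $1/\varepsilon$ when $m/k\ge\varepsilon^{-2}$. We have not shown that the factor $\log(m/k)$ is necessary when baselines must come from the same bias-free readout. The constants are not optimized, and Theorem 3(a) is not a practical design at present vocabulary sizes. All tasks concern a single next-token distribution.

## 7 CONCLUSION

Failure of the range condition rules out exact minimum-KL steering, but the worst-case cost of that failure is decided by the cells of the score. For sparse scores, generic readouts have small cells and a cost of at least $\log((m-k)/d)$. A hashed readout of width $O(k\log(m/k))$ keeps the cost below any fixed small tolerance for all baselines and gains, and no readout does so at a smaller order of width.

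## A MINORANTS AND THE WORST-CASE EXCESS

Throughout this appendix, $s=\mathbb E_qf$.

### A.1 STEERING ALONG A MINORANT

**Lemma 6.** *Let $v$ be a minorant whose cell $S$ satisfies $\max_Sf>s$. Let $\hat p$ be supported on $S$ and have mean $s$. For every $\lambda>0$, there is $\tau>0$ such that $p_{\tau v}$ has mean $s$ and excess at most $D(\hat p\|q)$.*

*Proof.* At $\tau=0$ the mean is below $s$. As $\tau\to\infty$,

$$
\mathbb E_{p_{\tau v}}f\ \ge\ \mathbb E_{p_{\tau v}}v\ \longrightarrow\ \max v\ \ge\ \max_Sf>s .
$$

Some $\tau>0$ therefore gives mean exactly $s$. Since $v\le f$,

$$
D(p_{\tau v}\|p_0)=\tau\mathbb E_{p_{\tau v}}v-\log\mathbb E_{p_0}e^{\tau v}\le\tau s-\log\mathbb E_{p_0}e^{\tau v}.
$$

Since $\mathbb E_{\hat p}v=s$, the right side equals $D(\hat p\|p_0)-D(\hat p\|p_{\tau v})$. Hence $D(p_{\tau v}\|p_0)\le D(\hat p\|p_0)$. Apply (1) to $\hat p$. □

### A.2 THE LIMIT OF STRONG TILTS

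**Lemma 7.** *For every positive $q$, $\liminf_{\lambda\to\infty}\mathcal E(q,\lambda)\ge J(q)$.*

*Proof.* Assume the lower limit $a$ is finite. Choose $\lambda_n\to\infty$ and feasible reachable laws $p_n$ whose excesses tend to $a$. Pass to a subsequence with $p_n\to\hat p$. By (1), $\hat p$ has mean $s$ and $D(\hat p\|q)\le a$. It remains to place $T=\operatorname{supp}\hat p$ in a cell.

Because $\mathbf 1\in V$, we can write $u_n=\log(p_n/q)=v_n-\lambda_nf$ with $v_n\in V$. The vectors $u_n$ are uniformly bounded above, and uniformly bounded on $T$. Thus $f=v_n/\lambda_n-u_n/\lambda_n$ lies in the closure of

$$
V+\{y:\ y\ge0,\ y|_T=0\}.
$$

This cone is finitely generated, hence closed. So $f=v+y$ for some $v\in V$ and $y\ge0$ vanishing on $T$. The vector $v$ is a minorant whose cell contains $T$. □

### A.3 CALIBRATING THE MEAN

**Lemma 8.** *Suppose a family of minorants has the property that, for every probability vector $\mu$, one of its cells satisfies $\mu(S^c)\le\delta<1/3$. Then every task admits a member $v$ and a strength $\tau>0$ for which $p_{\tau v}$ has mean $s$ and excess at most $-\log(1-3\delta)$. If $f$ is an event, then $\tau\le\lambda-\log(1-3\delta)$.*

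*Proof.* Let $\nu_+$ and $\nu_-$ be the probability vectors proportional to $q(f-s)_+$ and $q(s-f)_+$. Their normalizing constants are equal and positive. Apply the hypothesis to $(q+\nu_++\nu_-)/3$ to obtain a cell with

$$
q(S^c)+\nu_+(S^c)+\nu_-(S^c)\le3\delta .
$$

Let $w_j$ equal $1/\nu_+(S)$, $1/\nu_-(S)$ or $1$ according as $f_j>s$, $f_j<s$ or $f_j=s$. The law $\hat p\propto qw\mathbf 1_S$ has mean $s$, and its normalizing constant is at least $q(S)$. Hence

$$
\frac{\hat p_j}{q_j}\le\frac1{q(S)\min\{\nu_+(S),\nu_-(S)\}}\le\frac1{1-3\delta}.
$$

Since $\nu_+(S)>0$, Lemma 6 gives the first claim.

For $f=\mathbf 1_E$ we have $\nu_+=p_0(\cdot\mid E)$. Also $v=1$ on $E\cap S$ and $v\le0$ off $E$. Steering by $\tau v$ therefore multiplies the odds of $E$ by at least $(1-3\delta)e^\tau$. The target multiplies them by $e^\lambda$, which bounds $\tau$. □

### A.4 PROOFS OF THEOREM 1 AND COROLLARY 2

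If $s$ is not a value of $f$, every law with mean $s$ charges a token with $f_j>s$. Lemma 6 then gives $\mathcal E(q,\lambda)\le J(q)$ for all $\lambda$. With Lemma 7, this proves the pointwise statement. Lemma 7 also gives $X\ge\sup J$.

For the reverse inequality, suppose $\sup J<\infty$ and fix any positive $q$. Take positive $q_n\to q$ with means $s_n>s$, and let $\hat p_n$ attain $J(q_n)$. There are finitely many cells. Along a subsequence, the $\hat p_n$ are supported on one cell $S$ and converge to some $\hat p$. Then $\max_Sf\ge s_n>s$, the mean of $\hat p$ is $s$, and $D(\hat p\|q)\le\sup J$. Lemma 6 gives $\mathcal E(q,\lambda)\le\sup J$.

Every law $p$ supported on $S$ has $D(p\|q)\ge-\log q(S)$. Letting $q$ approach a maximizer in the definition of $\delta$ proves the lower bound in (2). Lemma 8 proves the upper bound. □

For Corollary 2(a), the equations $v_j=f_j$ form an inconsistent linear system in $d+1$ unknowns. Some subsystem of at most $d+2$ equations is inconsistent. Every cell omits one of the corresponding tokens. The uniform law on these tokens gives $\delta\ge1/(d+2)$, and (2) applies.

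For (b), let $Z$ consist of $m-k$ zeros of $f$. The cell of a nonzero minorant contains at most $d$ tokens of $Z$. The zero vector is a minorant only if $f\ge0$. In that case its cell supports no law with mean $\mathbb E_qf>0$, so it does not contribute to $J(q)$. As $q$ tends to the uniform law on $Z$, we get $\liminf J(q)\ge\log((m-k)/d)$. The hypothesis of (b) holds whenever every $d+1$ rows of $W$ are affinely independent, which is true almost everywhere. □

## B THE HASHED READOUT

### B.1 EXPANDING PARTITIONS

The two lemmas in this subsection are a form of the argument of Buhrman et al. (2002). Fix $0<\gamma\le1/8$ and put

$$
L=\lceil\gamma^{-1}(2+\log(m/2k))\rceil,\qquad M=\lceil2e^2k/\gamma\rceil .
$$

Then $LM\le Ck\gamma^{-2}\log(m/k)$. Given maps $\pi_1,\dots,\pi_L:[m]\to[M]$, a *bucket* is a pair $(a,b)$, and it contains the tokens with $\pi_a(j)=b$. Each token lies in $L$ buckets. Let $\Gamma(T)$ be the set of buckets meeting $T$.

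**Lemma 9.** *The maps can be chosen so that $|\Gamma(T)|\ge(1-\gamma)L|T|$ whenever $|T|\le2k$.*

*Proof.* Choose all values independently and uniformly. For a set of size $t\le2k$, reveal its $Lt$ buckets one at a time. Each repeats an earlier bucket with conditional probability at most $t/M$. By the Chernoff bound, the probability of at least $\gamma Lt$ repeats is at most

$$
\Big(\frac{et}{\gamma M}\Big)^{\gamma Lt}\le\Big(\frac t{2ek}\Big)^{\gamma Lt}\le\Big(\frac t{2k}e^{-\gamma L}\Big)^t .
$$

Multiplying by $\binom mt\le(em/t)^t$ gives at most $e^{-t}$, and $\sum_{t\ge1}e^{-t}<1$. □

**Lemma 10.** *Fix such maps and a nonempty set $E$ with $|E|\le k$. Some buckets can be assigned one of their tokens as an owner, so that:*

1. *every bucket meeting $E$ has an owner;*
2. *for every token $j$, at most $2\gamma L$ of its buckets have an owner other than $j$.*

*Proof.* Start with $T=E$. While some token outside $T$ has more than $2\gamma L$ buckets in $\Gamma(T)$, add it to $T$. After $|E|$ additions we would have $|T|=2|E|$ and

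$$
|\Gamma(T)|<L|E|+(1-2\gamma)L|E|=(1-\gamma)L|T|,
$$

contrary to Lemma 9. The process therefore stops with $|T|<2k$.

For nonempty $T'\subseteq T$, at least $2|\Gamma(T')|-L|T'|\ge(1-2\gamma)L|T'|$ buckets contain exactly one token of $T'$. So some token of $T'$ has at least $(1-2\gamma)L$ buckets containing no other token of $T'$. Starting from $T$, repeatedly remove such a token. Assign each bucket of $\Gamma(T)$ to the last of its tokens to be removed.

Each token of $T$ then owns at least $(1-2\gamma)L$ buckets. Each token outside $T$ has at most $2\gamma L$ buckets in $\Gamma(T)$. □

### B.2 PROOF OF THEOREM 3(a)

Take $\gamma=\varepsilon/12$. Let $V$ be spanned by the functions

$$
j\mapsto j^i\,\mathbf 1[\pi_a(j)=b],\qquad i\in\{0,1,2\},\ a\in[L],\ b\in[M].
$$

It contains $\mathbf 1$ and has width less than $3LM$.

Given a nonconstant $k$-sparse score $f$, apply Lemma 10 to its support. For each $a\in[L]$, define $v_a\in V$ by

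$$
v_a(j)=\begin{cases}f_o-\operatorname{osc}(f)\,(j-o)^2,&\text{if bucket }(a,\pi_a(j))\text{ has owner }o,\\[2pt]0,&\text{if it has no owner.}\end{cases} \tag{3}
$$

If the bucket has no owner, then $f_j=0=v_a(j)$. If its owner is $j$, then $v_a(j)=f_j$. Otherwise $v_a(j)\le f_o-\operatorname{osc}(f)\le f_j$.

Each $v_a$ is thus a minorant, and each token is omitted from at most $2\gamma L$ of their cells. By averaging, every $\mu$ has a cell with $\mu(S^c)\le2\gamma$. Lemma 8 gives the exact mean with excess at most $-\log(1-\varepsilon/2)\le\varepsilon$. □

## C LOWER BOUNDS ON THE WIDTH

### C.1 TWO STANDARD BOUNDS

The *positive set* of a vector $v$ is $\{j:v_j>0\}$. The vectors of an $r$-dimensional subspace of $\mathbb R^n$ have at most $\sum_{i\le r}\binom ni$ distinct positive sets (Sauer, 1972; Dudley, 1978). We use the estimates

$$
\sum_{i\le x}\binom ni\le(en/x)^x\quad(0<x\le n),\qquad\sum_{i\le n/10}\binom ni\le2^{0.47n}.
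$$

For positive laws $p,q$ and $u=\log(p/q)$,

$$
\mathbb E_q\min\{u^2,1\}\le4D(p\|q). \tag{4}
$$

Indeed, $D(p\|q)=\mathbb E_q\psi(u)$, where $\psi(u)=ue^u-e^u+1=u^2\int_0^1te^{tu}\,dt$. For $|u|\le1$ this is at least $(1-2/e)u^2\ge u^2/4$. On each side of zero, $\psi$ increases with $|u|$.

### C.2 PROOF OF THEOREM 3(b)

Put $\beta=k/(100\varepsilon)$, and suppose that $d<\frac\beta2\log(\varepsilon m/k)$.

*Choosing a subset.* Write $\operatorname{rk}(F)=\dim V|_F$. Choose a nonempty $F\subseteq[m]$ minimizing $\operatorname{rk}(F)-\beta\log|F|$. Set $n=|F|$ and $\ell=\log(n/k)$. Since $\operatorname{rk}(F)\ge1$, comparison with $[m]$ gives $\log(m/n)\le d/\beta$. Our supposition then yields $\ell>\log(1/\varepsilon)+d/\beta$. In particular,

$$
n>k/\varepsilon,\qquad d<\beta\ell,\qquad\log(4en/k)\le1.35\,\ell . \tag{5}
$$

The last inequality uses $\ell\ge\log1000$.

Let $U\subseteq V|_F$ have dimension $j\ge1$. Its common zero set $F'\subseteq F$ satisfies $\operatorname{rk}(F')\le\operatorname{rk}(F)-j$. Minimality of $F$ gives $|F'|\le ne^{-j/\beta}$, so

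$$
|F\setminus F'|\ge n(1-e^{-j/\beta})\ge\frac n{1+\beta/j}. \tag{6}
$$

*Accuracy requires many sparse vectors.* Call $v\in V|_F$ *good* if it has at most $3\varepsilon n$ nonzero entries and at least $k/2$ positive entries. Let $G$ be the number of distinct positive sets of good vectors.

Fix a $k$-set $E\subset F$. By (2), $\delta(V,\mathbf 1_E)\le\varepsilon$. Apply this to the equal mixture of the uniform laws on $E$ and $F\setminus E$. We obtain a minorant of $\mathbf 1_E$ that equals $1$ on at least $(1-2\varepsilon)k$ tokens of $E$, and is nonzero on at most $2\varepsilon n$ tokens of $F\setminus E$. Since $k<\varepsilon n$, its restriction to $F$ is good. Its positive set lies in $E$.

A fixed set of at least $k/2$ tokens lies in a uniformly random $k$-subset of $F$ with probability at most $(k/n)^{k/2}$. Hence

$$
G\ge e^{k\ell/2}. \tag{7}
$$

*Contraction bounds their number.* Start with $U=V|_F$. While $j=\dim U>k/4$, choose a uniformly random token outside the common zero set of $U$. Replace $U$ by its subspace vanishing at that token. Each step lowers the dimension by one.

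By (6), a fixed good vector that is still in $U$ is removed at this step with probability at most $3\varepsilon(1+\beta/j)<1/2$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, it survives all steps with probability at least $e^{-\theta}$, where

$$
\theta=6\varepsilon\sum_{k/4<j\le\operatorname{rk}(F)}\Big(1+\frac\beta j\Big)\le6\varepsilon\Big(d+1+\beta\log\frac{4en}k\Big)\le0.141\,k\ell+0.006\le0.15\,k\ell .
$$

Here we used (5). The final space has dimension at most $k/4$, so it has at most $(4en/k)^{k/4}\le e^{0.34k\ell}$ positive sets.

Choose one good vector for each of the $G$ positive sets. The expected number of survivors is at least $Ge^{-0.15k\ell}$, and there are never more than $e^{0.34k\ell}$. Thus $G\le e^{0.49k\ell}$, contradicting (7). □

### C.3 PROOF OF THEOREM 3(c)

Feasibility implies $d\ge1$. The target for $E$ is the equal mixture of the uniform laws on $E$ and $E^c$, and $\lambda=\log((m-k)/k)>1$. Let $v_E\in V$ be the given intervention, shifted by a constant so that its log-ratio to the target is $u_E=v_E-\lambda\mathbf 1_E$. By (1) and (4), the averages of $\min\{u_E^2,1\}$ over $E$ and over $E^c$ are each at most $8\varepsilon$.

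Put $t=\min\{\lfloor m/2k\rfloor,\lfloor1/(640\varepsilon)\rfloor\}\ge1$ and $n=2tk$. Draw disjoint $k$-sets $E_1,\dots,E_{2t}$ uniformly, with union $F$, and independent uniform signs $\sigma_1,\dots,\sigma_t$. Then

$$
y=\sum_{i=1}^t\sigma_i(v_{E_{2i-1}}-v_{E_{2i}})=\lambda\xi+z\in V,
$$

where $\xi=\sum_i\sigma_i(\mathbf 1_{E_{2i-1}}-\mathbf 1_{E_{2i}})$ and $z=\sum_i\sigma_i(u_{E_{2i-1}}-u_{E_{2i}})$. Given $F$, the positive set of $\xi$ is a uniformly random half of $F$.

Let $j$ be uniform on $F$, and put $Z=\sum_{i=1}^{2t}\min\{u_{E_i}(j)^2,1\}$. Given $E_i$, the law of $j$ is a mixture of the uniform laws on $E_i$ and $E_i^c$. Hence $\mathbb EZ\le16t\varepsilon\le1/40$.

Condition on the sets and on $j$. If $Z<1$, then $z_j$ has mean zero and variance at most $2Z$. So $\Pr(|z_j|\ge1)\le2Z$, and this bound is trivial if $Z\ge1$. Since $\lambda>1$, the sign of $y_j$ differs from $\xi_j$ with overall probability at most $1/20$.

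Fix an $F$ for which the conditional probability is at most $1/20$. By Markov's inequality, at least half of the $n/2$-subsets of $F$ differ in at most $n/10$ tokens from a positive set of $V|_F$. Therefore

$$
2^{0.47n}\sum_{i\le d+1}\binom ni\ \ge\ \frac12\binom n{n/2}\ \ge\ \frac{2^n}{2(n+1)}.
$$

If $d+1\le n/10$, this gives $2^{0.06n}\le2(n+1)$, which bounds $n$ by an absolute constant. In either case $d\ge cn$. Finally, $n\ge\min\{m/2,\ k/(640\varepsilon)\}$. □

## D PROOF OF THEOREM 4

### D.1 UPPER BOUNDS

The space $V=\mathbb R^m$ attains every target with $v=\lambda\mathbf 1_E$. This gives the term $m$. For the other terms, fix $f=\mathbf 1_E$ and use the owners of Lemma 10.

*A fixed direction.* Take $\gamma=\sqrt\varepsilon/(2\Lambda)$, and let $V$ be spanned by the bucket indicators. Its width is at most $Ck\Lambda^2\varepsilon^{-1}\log(m/k)$. Let $w_j$ be the fraction of the buckets of $j$ whose owner lies in $E$. Then $w\in V$, with values in $[1-2\gamma,1]$ on $E$ and in $[0,2\gamma]$ off $E$.

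Steering by $\tau w$ raises the log-odds of $E$ by at least $\tau(1-4\gamma)\ge\tau/2$. Some $\tau\le2\Lambda$ therefore gives the exact mean, and $\operatorname{osc}(\tau w)\le2\Lambda$. The conditional laws on $E$ and on $E^c$ are each tilted by a function of oscillation at most $4\gamma\Lambda=2\sqrt\varepsilon$.

Tilting a law by a function $g$ costs $\int_0^1t\operatorname{Var}_t(g)\,dt\le\operatorname{osc}(g)^2/8$ in KL, where $\operatorname{Var}_t$ is the variance under the tilt by $tg$. By (1) and the chain rule, the excess is at most $\varepsilon/2$. This bounds both $d_{\rm fix}$ and $d_{\rm ad}$.

*Adaptive directions.* Take $\gamma=\varepsilon/12$ and $R=\lceil16\log m\rceil$. Choose $x_1,\dots,x_m\in\{\pm1\}^R$ with pairwise Hamming distances at least $R/4$. Such vectors exist because a random pair violates this condition with probability at most $e^{-R/8}\le m^{-2}$.

On each bucket, use the affine functions of $x_j$ in place of the quadratics in $j$. The width is at most $(R+1)LM\le Ck\varepsilon^{-2}\log^2m$. Replace the first line of (3) by

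$$
v_a(j)=f_o-2\big(1-\langle x_j,x_o\rangle/R\big).
$$

This equals $f_o$ at $j=o$, and lies in $[-4,0]$ for $j\ne o$. The argument of Appendix B.2 applies unchanged. Now $\operatorname{osc}(v_a)\le5$, and Lemma 8 gives $\tau\le\Lambda+\varepsilon\le2\Lambda$. Hence $\operatorname{osc}(\tau v_a)\le10\Lambda$.

### D.2 UNIFORM APPROXIMATION OF EVENTS

**Lemma 11.** *Let $m\ge4k$ and $0<\eta\le1/4$. If every $k$-token event is within sup-norm distance $\eta$ of $V$, then $d\ge c\min\{m,k/\eta^2\}$.*

*Proof.* Restrict to $n=\min\{m,\lfloor k/(8\eta^2)\rfloor\}\ge2k$ tokens. Let $Q$ be the orthogonal projector onto the complement of the restricted space. Then $Q\mathbf 1=0$ and $\operatorname{tr}Q\ge n-d-1$. For a uniformly random $k$-subset $E$ of these tokens,

$$
n\eta^2\ \ge\ \mathbb E\|Q\mathbf 1_E\|^2=\frac{k(n-k)}{n(n-1)}\operatorname{tr}Q\ \ge\ \frac k{2n}\operatorname{tr}Q .
$$

Thus $n-d-1\le2n^2\eta^2/k\le n/4$. Since $n\ge2$, we get $d\ge n/4$. □

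### D.3 LOWER BOUNDS

*Adaptive directions.* Fix $E$, and suppose the sup-norm distance $\eta_E$ from $\mathbf 1_E$ to $V$ is positive. By duality, there is $\omega\perp V$ with $\|\omega\|_1=1$ and $\langle\omega,\mathbf 1_E\rangle=\eta_E$. Consider the task with $\lambda=\Lambda$ and $q_j=|\omega_j|/2+1/(2m)$.

The log-ratio of the given intervention to $q$ has the form $u=v-\Lambda\mathbf 1_E$, with $v\in V$ and $\operatorname{osc}(u)\le11\Lambda$. Since $\mathbb E_qe^u=1$, we have $\|u\|_\infty\le11\Lambda$. By (4),

$$
\mathbb E_q|u|\le\mathbb E_q\min\{|u|,1\}+11\Lambda\,q(|u|>1)\le2\sqrt\varepsilon+44\Lambda\varepsilon .
$$

On the other hand, $\Lambda\eta_E=|\langle\omega,u\rangle|\le2\mathbb E_q|u|$. Hence

$$
\eta_E\le\frac{4\sqrt\varepsilon}\Lambda+88\varepsilon<\frac14
$$

for every $E$. Lemma 11 gives $d\ge cA$.

*A fixed direction.* Let $w$ be the direction assigned to $E$. For each token $j$, consider the convex set

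$$
K_j=\{(a,\tau)\in\mathbb R^2:\ |a+\tau w_j-\Lambda\mathbf 1_E(j)|\le4\sqrt\varepsilon\}.
$$

Given three tokens, take $\lambda=\Lambda$ and a positive $q$ with mass at least $1/4$ on each. The log-ratio of the intervention has the form $u=a\mathbf 1+\tau w-\Lambda\mathbf 1_E$. By (4), $\min\{u_j^2,1\}\le16\varepsilon<1$ at all three tokens. So any three of the sets $K_j$ intersect.

By Helly's theorem in the plane, all of them intersect. Every $k$-token event is therefore within sup-norm distance $4\sqrt\varepsilon/\Lambda<1/4$ of $V$. Lemma 11 gives $d\ge cA'$. □
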